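# Option-Implied Term Structures: A Short Proof of Asymptotic Normality under an Explicit Curvature Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vogt (2014) states that studentized sieve estimates of option portfolios are asymptotically standard normal. This paper derives that limit from a Taylor expansion and a single uniform bound on the Hessian. It also shows that the eigenvalue assumption of the original theorem fails for every sieve whose maturity order grows, so that the theorem as printed is true but empty. The new proof therefore lets the curvature of the criterion vanish. It requires an identified interior target, a nondegenerate portfolio, moment conditions, and negligible approximation bias. These conditions can be met, but they restrict the maturity order to grow more slowly than $\log n$.

Key words: options, sieve estimation, state-price density, sandwich variance, VIX

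JEL classification: C12, C14, C58

## 1 Introduction

The VIX and the option-based measures of skewness and kurtosis are built from integrals of option prices over strikes, one for each maturity. Because quotes are sparse and noisy, these integrals have to be estimated. Vogt (2014) fits a price surface $\widehat P_n$ by least squares over a sieve of state-price densities and evaluates the portfolio $\Gamma$ on the fitted surface. His main theorem, Proposition 4 of the December 2014 text, states that

$$\sqrt n\,\widehat V_n^{-1/2}\big[\Gamma(\widehat P_n)-\Gamma(P_0)\big]\xrightarrow{d}N(0,1),\tag{1.1}$$

where $P_0$ is the true surface and $\widehat V_n$ is the sandwich variance of nonlinear least squares. All references below are to that text. I have not examined its January 2016 revision.

The original proof passes through compactness in weighted Sobolev spaces, a consistency theorem, a rate theorem based on bracketing entropy, a local perturbation argument, and a Donsker property. This paper uses none of them. A sieve price is a ratio of two quadratics, so its derivatives are easy to bound, and with those bounds the parametric proof goes through in four steps. The outside results used are Mehler's formula, a maximal inequality for finitely many sums, and Lindeberg's central limit theorem.

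Proposition 1 proves normality around the best sieve approximation under explicit curvature, interiority, nondegeneracy and moment conditions. It also gives a necessary and sufficient bias condition for (1.1). Proposition 2 verifies that condition for regular portfolios with small approximation errors. Proposition 3 explains why the hypotheses must be restated: Vogt's lower bound on the Hessian eigenvalues cannot hold along his sieve. His theorem as printed therefore follows for a trivial reason, and no case of it is lost. The restated hypotheses can hold, but only for slowly growing sieves. Whether (1.1) holds at his polynomial sieve orders, with the eigenvalue assumption deleted, is not settled here.

The argument draws on three lines of work. The expansion is that of Cramér (1946) and Jennrich (1969), centered at a pseudo-true value as in White (1981). For growing dimension, the closest general treatments are He and Shao (2000), Spokoiny (2012), Kuchibhotla (2018), and Gauss and Nagler (2024). None of their theorems is invoked here. From sieve theory I borrow the sup-norm bookkeeping of Newey (1997) and the bound on the bias by a product of two approximation errors, found in Shen (1997) and Chen et al. (2014) and used by Vogt. Finally, recovering a density from option prices is known to be ill-posed (see, e.g., Lu and Qu (2021)), and Ballarin et al. (2026) show that uniform eigenvalue bounds fail for random neural network sieves. What this paper adds is the derivative bound for the option sieve, and the short proof and eigenvalue bound that follow from it.

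## 2 Main Idea

Let $\ell_i(\beta)$ be the squared-error loss of option $i$ at sieve coefficients $\beta\in\mathbb R^K$. Let $\beta_n$ minimize the expected loss. Write $R$ for the Hessian of the expected loss and $G$ for the gradient of the portfolio, both at $\beta_n$, and set

$$\eta_i=-G'R^{-1}\nabla\ell_i(\beta_n).$$

The first-order condition makes the portfolio error approximately $n^{-1}\sum_i\eta_i$. The sandwich variance is exactly $n^{-1}\sum_i\widehat\eta_i^2$, where $\widehat\eta_i$ is the plug-in version of $\eta_i$. Apart from bias, the statistic in (1.1) is thus close to

$$\sum_i\eta_i\Big/\Big(\sum_i\eta_i^2\Big)^{1/2},$$

a self-normalized sum of independent scalars. One Lindeberg condition handles both its numerator and its denominator.

The approximation errors are controlled by one fact: each derivative in $\beta$ costs at most a factor of order $K^{1/4}$, uniformly in $\beta$. If the expected loss has curvature $\lambda$, every remainder is then at most of order $(K^3\log n/(n\lambda^6))^{1/2}$.

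## 3 Estimation Framework

Throughout, $|\cdot|$ is the Euclidean or operator norm. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $K$ or $\beta$.

### 3.1 The Sieve Option Prices

The characteristics $z=(\kappa,\tau,r,q)$ are the strike, maturity, interest rate and dividend yield. They range over a compact rectangle $\mathcal Z$, and $x$ is a subvector of $z$ that contains $\tau$. For known functions $\mu$ and $\sigma>0$, the discounted put payoff is

$$\psi(y,z)=e^{-r\tau}\big[\kappa-S_0e^{\mu(z)+\sigma(z)y}\big]_+ .$$

It lies between $0$ and a constant $\bar\psi$. So does the true price $P_0(z)=\int\psi(y,z)f_0(y|x)\,dy$.

Let $\phi$ be the standard normal density, $H_k$ its orthonormal polynomials, and $\varphi_k=H_k\phi^{1/2}$. For a multi-index $j$, put $\varphi_j(x)=\prod_l\varphi_{j_l}(x_l)$. The conditional version of the Gallant and Nychka (1987) sieve is

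$$h_\beta(y,x)=\sum_{k,j}\beta_{kj}\varphi_k(y)\varphi_j(x),\qquad
f_\beta(y|x)=\frac{h_\beta(y,x)^2+\varepsilon(x)\phi(y)}{\int h_\beta(t,x)^2dt+\varepsilon(x)}.\tag{3.1}$$

The sum runs over $k\le K_y$ and $j_l\le K_{x,l}$. The number of terms is $K=K_n$, and $K_\tau$ denotes the order in maturity. The fixed function $\varepsilon(x)\ge c$ is the floor $\varepsilon h_x(x)$ of Vogt's Appendix A.

The sieve price $P_\beta(z)=\int\psi(y,z)f_\beta(y|x)\,dy$ can be written as

$$P_\beta(z)=\Psi_z\Big(\frac{h_\beta(\cdot,x)}{\sqrt{\varepsilon(x)}}\Big),\qquad
\Psi_z(a)=\frac{\int\psi(y,z)[a(y)^2+\phi(y)]\,dy}{1+\|a\|_{L^2}^2},\tag{3.2}$$

where $L^2=L^2(\mathbb R,dy)$.

**Lemma 3.1.** *The first three derivatives of $\Psi_z$ are bounded on $L^2$, uniformly in $z$. For $m=1,2,3$, all $z$, and all $\beta,u\in\mathbb R^K$,*

$$|\partial_u^mP_\beta(z)|\le C\|h_u(\cdot,x)\|_{L^2}^m,\qquad |\nabla^mP_\beta(z)|\le CK^{m/4},\tag{3.3}$$

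*where $\partial_u$ differentiates $\beta$ in the direction $u$.*

*Proof.* Appendix A. □

### 3.2 The Estimator and Its Variance

Given observations $(P_i,Z_i)$ and a weight function $W$, define

$$\ell_i(\beta)=\tfrac12W(Z_i)[P_i-P_\beta(Z_i)]^2,\qquad \widehat L=\frac1n\sum_{i=1}^n\ell_i,\qquad L=\mathbb E\,\widehat L .$$

The coefficient set $\Theta_n$ is a compact subset of $\{|\beta|\le B\}$, with $B$ fixed. It may incorporate a Sobolev constraint. Let $\widehat\beta_n$ be a measurable global minimizer of $\widehat L$ on $\Theta_n$, let $\beta_n$ minimize $L$ there, and put $\widehat P_n=P_{\widehat\beta_n}$.

By put-call parity, a portfolio of puts and calls with integrable weights takes the form

$$\Gamma(P)=g(I(P)),\qquad I(P)=c_0+\int_{\mathcal Z}P\,d\nu .$$

Here $\nu$ is a finite signed measure, which may be concentrated on one maturity. The function $g$ has bounded first and second derivatives. Only its values near $I(P_{\beta_n})$ and $I(P_0)$ matter, so the square root in the VIX is covered when these stay away from zero.

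With $\gamma(\beta)=\Gamma(P_\beta)$, the sandwich variance is $\widehat V_n=\widehat G'\widehat R^{-1}\widehat\Sigma\widehat R^{-1}\widehat G$, where

$$\widehat G=\nabla\gamma(\widehat\beta_n),\qquad \widehat R=\nabla^2\widehat L(\widehat\beta_n),\qquad
\widehat\Sigma=\frac1n\sum_{i=1}^n\nabla\ell_i(\widehat\beta_n)\nabla\ell_i(\widehat\beta_n)'.$$

Neither $\widehat P_n$ nor $\widehat V_n$ depends on the sign of $\widehat\beta_n$. A symmetric coefficient set is therefore always replaced by its half $\{\beta'\beta_n\ge0\}$.

**Remark 3.2.** Vogt's variance formula differentiates in all $K$ coordinates, so I treat them as free. If the normalization $|\beta|=1$ is enforced, derivatives should be taken along the sphere. The half sphere is the image of $\{\theta\perp\beta_n:|\theta|\le1\}$ under

$$\theta\mapsto\frac{(1-|\theta|^2)\beta_n+2\theta}{1+|\theta|^2}.$$

This map has three bounded derivatives, by the argument used for $\Psi_z$, so the second bound in (3.3) also holds in $\theta$. Propositions 1 and 2 use only that bound and the boundedness of prices. They therefore apply with $\theta$ in place of $\beta$.

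## 4 Asymptotic Results

Write $\langle p_1,p_2\rangle=\mathbb E[W(Z)p_1(Z)p_2(Z)]$, with norm $\|\cdot\|$.

**Assumption 1.** *The pairs $(P_i,Z_i)$ are i.i.d., with $P_i=P_0(Z_i)+e_i$ and $\mathbb E[e_i|Z_i]=0$. Both $W$ and $\mathbb E[e_i^2|Z_i]$ lie in $[c,C]$.*

**Assumption 2.** *There are numbers $\lambda_n\in(0,1]$ such that*

(i) *$L(\beta)-L(\beta_n)\ge\frac12\lambda_n|\beta-\beta_n|^2$ for all $\beta\in\Theta_n$;*

(ii) *$K_n^3\log n/(n\lambda_n^6)\to0$;*

(iii) *$\Theta_n$ contains a ball about $\beta_n$ whose radius $\rho_n$ satisfies $\rho_n\lambda_n\sqrt n/K_n^{1/4}\to\infty$.*

Parts (i) and (iii) give $\nabla L(\beta_n)=0$ and $R\equiv\nabla^2L(\beta_n)\succeq\lambda_n\mathrm{Id}$. Define

$$G=\nabla\gamma(\beta_n),\qquad D(z)=\nabla P_{\beta_n}(z),\qquad v_n(z)=G'R^{-1}D(z).$$

The variables of Section 2 are then $\eta_i=W(Z_i)[P_i-P_{\beta_n}(Z_i)]v_n(Z_i)$. Let $V_n=\mathbb E\eta_i^2$.

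**Assumption 3.** *$\liminf_n\|v_n\|>0$, and either* (a) *$\mathbb E[|e_i|^{2+\delta}|Z_i]\le C$ for some $\delta>0$, or* (b) *$v_n$ converges in $\|\cdot\|$.*

**Proposition 1.** *Under Assumptions 1–3, $\widehat V_n/V_n\xrightarrow{p}1$ and*

$$\sqrt n\,\widehat V_n^{-1/2}\big[\Gamma(\widehat P_n)-\Gamma(P_{\beta_n})\big]\xrightarrow{d}N(0,1).\tag{4.1}$$

*Moreover, (1.1) holds if and only if $b_n\equiv\sqrt{n/V_n}\,[\Gamma(P_{\beta_n})-\Gamma(P_0)]\to0$.*

*Proof.* Appendix B. □

The variance $V_n$ may diverge, so the portfolio need not be estimable at the root-$n$ rate. The next result treats the regular case studied by Vogt. Let $T_n$ be the span of the components of $D$, and let $a_n=\|P_{\beta_n}-P_0\|$.

**Proposition 2.** *Let Assumptions 1 and 2 hold, with $g'(I(P_0))\ne0$. Suppose some $v^*$ with $0<\|v^*\|<\infty$ satisfies $\int p\,d\nu=\langle v^*,p\rangle$ for all $n$ and all $p\in T_n\cup\{P_{\beta_n}-P_0\}$. Let $a_n^*$ be the distance from $v^*$ to $T_n$. Then (1.1) holds provided*

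$$a_n^*\to0,\qquad \sqrt{K_n}\,a_n/\lambda_n\to0,\qquad \sqrt n\,a_na_n^*\to0.\tag{4.2}$$

*Proof.* Appendix B. □

**Remark 4.1.** (Comparison with the original hypotheses.) With constant curvature, Vogt's rates imply the rates required here. Let $d=1+\dim x$, and let $s$ be his Sobolev order $m_0+m$.

- *Curvature.* His Assumption B.5(i) bounds the eigenvalues of $\nabla^2L$ away from zero, at unspecified points between $\beta_n$ and the other sieve coefficients. If it is imposed at all such points and $\beta_n$ is interior, Taylor's formula gives Assumption 2(i) with constant $\lambda_n$.
- *Dimension.* He takes every order to be $\asymp n^{1/(2s+d)}$, and his B.4 gives $s>3d/2+2$. Hence $K_n=o(n^{1/4})$, which implies Assumption 2(ii).
- *Approximation.* His B.3 approximates the true $h$ by a sieve element at rate $K_n^{-\alpha}$ in Sobolev norm. By Sobolev embedding in $x$, the same rate holds in $\sup_x\|\cdot\|_{L^2}$. Since $\Psi_z$ is Lipschitz, $a_n=O(K_n^{-\alpha})$, which is $o(n^{-1/4})$ by his B.5(iii).

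The remaining conditions correspond to properties that his proof uses without listing them. It perturbs the estimator in both directions (Part A, Step 3), which needs interiority. It divides by the norm of the representer, which must be nonzero. It also takes the representer to be approximable at rate $K_n^{-\alpha}$ (Part B, Steps 3–4), and $a_n^*=O(K_n^{-\alpha})$ completes (4.2).

Constant curvature is, however, impossible in this model.

**Proposition 3.** *Let Assumption 1 hold, and let $\bar\tau$ be the largest maturity in $\mathcal Z$.*

(i) *At every $\beta\in\mathbb R^K$, the smallest eigenvalue of $\nabla^2L(\beta)$ is at most $C\bar\tau^{2K_\tau}/K_\tau!$.*

(ii) *Suppose that $x=\tau$, that $r$ and $q$ are constant, that $\mu$ and $\sigma$ depend only on $\tau$, and that $(\kappa,\tau)$ has a positive density on a rectangle in $(0,\infty)^2$. Let the moment condition 3(a) hold. Let $P_0=P_{\beta_0}$ for a finite vector $\beta_0$ with $|\beta_0|<B$, $\nabla\gamma(\beta_0)\ne0$, and $\beta_{0,kj}\ne0$ for some $j$ and some $k\ge1$. Take $\Theta_n=\{|\beta|\le B,\ \beta'\beta_0\ge0\}$. Then Assumptions 2 and 3 and the limit (1.1) hold if $K_y=K_\tau\to\infty$ slowly enough.*

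*Proof.* Appendix B. □

Since $K_\tau\to\infty$ along Vogt's sieve, part (i) contradicts his B.5(i) wherever the Hessian is evaluated. This proves his theorem as printed, vacuously. Dropping the floor $\varepsilon$ would not rescue B.5(i), because then $L(t\beta)$ is constant in $t>0$ and $\beta'\nabla^2L(\beta)\beta=0$.

Part (ii) shows that the hypotheses used here are consistent. Part (i) also limits their reach: together with Assumption 2, it forces $K_\tau=O(\log n/\log\log n)$.

## 5 Conclusion

Under explicit curvature, interiority, nondegeneracy, moment and bias conditions, the sandwich confidence intervals for option portfolios follow from a finite-dimensional Taylor expansion. The derivative bound that justifies the expansion also shows that curvature vanishes rapidly as the maturity order grows. A theory for sieves of polynomial size would have to do without a lower bound on the Hessian in these coordinates.

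## A Definitions and Preliminary Results

Write $\xi=K^{1/4}$ and $U_i=1+|e_i|$. Assumption 1 gives $\mathbb E[U_i^2|Z_i]\le C$.

### A.1 Derivative Bounds

*Proof of Lemma 3.1.* Fix $a,b\in L^2$ with $\|b\|_{L^2}=1$. Write $F(t)=\Psi_z(a+tb)=N(t)/M(t)$, with numerator and denominator as in (3.2). Both are quadratics in $t$. Since $M\ge1$ and $M\ge2\|a+tb\|_{L^2}$, we have $|M^{(m)}|\le2M$ and $|N^{(m)}|\le2\bar\psi M$ for all $m\ge1$. Differentiating $FM=N$ gives

$$F^{(m)}=\frac{N^{(m)}}M-\sum_{l=1}^m\binom ml\frac{M^{(l)}}MF^{(m-l)}.$$

Starting from $0\le F\le\bar\psi$, this bounds $F'$, $F''$ and $F'''$ by constants. Polarization bounds the mixed derivatives. The first inequality in (3.3) follows, because $\beta\mapsto h_\beta$ is linear and $\varepsilon(x)\ge c$.

For the second, Mehler's formula states that for real $y$ and $0\le t<1$,

$$\sum_{j\ge0}t^jH_j(y)^2=(1-t^2)^{-1/2}\exp\Big(\frac{ty^2}{1+t}\Big).$$

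The right side is at most $(1-t)^{-1/2}e^{y^2/2}$. Take $t=k/(k+1)$, so that $t^j\ge1/e$ for $j\le k$. This gives $\sum_{j\le k}\varphi_j(y)^2\le C\sqrt{k+1}$. Apply this bound to each coordinate of $x$. By orthonormality and Cauchy–Schwarz,

$$\|h_u(\cdot,x)\|_{L^2}^2=\sum_k\Big(\sum_ju_{kj}\varphi_j(x)\Big)^2\le|u|^2\sum_j\varphi_j(x)^2\le C\sqrt K\,|u|^2.\qquad\square$$

Since $|P_i-P_\beta(Z_i)|\le CU_i$, the product and chain rules give, for every $\beta$,

$$|\nabla^m\ell_i(\beta)|\le CU_i\xi^m\quad(m=1,2,3),\qquad |\nabla^m\gamma(\beta)|\le C\xi^m\quad(m=1,2).\tag{A.1}$$

These bounds also justify differentiating $L$ under the expectation.

### A.2 Uniform Convergence of the Hessian

**Lemma A.1.** *Under Assumption 1,*

$$\omega\equiv\sup_{|\beta|\le B}|\nabla^2\widehat L(\beta)-\nabla^2L(\beta)|=O_p\big(\xi^4\sqrt{\log n/n}\big).$$

*Proof.* The variable $\omega$ is the supremum, over $|\beta|\le B$ and $|u|\le1$, of the absolute centered sample mean of $u'\nabla^2\ell_i(\beta)u$. By (A.1), this function of $(\beta,u)$ is bounded by $CU_i\xi^2$ and has Lipschitz constant $CU_i\xi^3$. Its domain has a $1/n$-net with $N\le(Cn)^{2K}$ points.

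Nemirovski's inequality (Dümbgen et al. (2010)) states that independent, centered, square-integrable random vectors $X_i\in\mathbb R^N$ satisfy

$$\mathbb E\Big\|\sum_iX_i\Big\|_\infty^2\le8\log(2N)\sum_i\mathbb E\|X_i\|_\infty^2 .$$

Using this on the net and the Lipschitz bound off it gives

$$\mathbb E\,\omega\le C\xi^2\sqrt{K\log n/n}+C\xi^3/n\le C\xi^4\sqrt{\log n/n}.\qquad\square$$

## B Derivation of Main Results

### B.1 Asymptotic Distribution

*Proof of Proposition 1.* Write $\lambda=\lambda_n$, $\Delta=\widehat\beta_n-\beta_n$, $S=\nabla\widehat L(\beta_n)$ and $w=R^{-1}G$. Put

$$t_n=\xi^6\lambda^{-3}\sqrt{\log n/n},$$

which tends to zero by Assumption 2(ii). By (A.1), and because $\xi\ge1\ge\lambda$, for $n\ge3$ we have

$$|w|\le C\xi/\lambda,\qquad \xi^4/(\lambda^2\sqrt n)\le t_n.\tag{B.1}$$

**Step 1: Locating the estimator.** Since $\mathbb ES=\nabla L(\beta_n)=0$, (A.1) gives $\mathbb E|S|^2\le C\xi^2/n$. Assumption 2(i), the inequality $\widehat L(\widehat\beta_n)\le\widehat L(\beta_n)$, and Taylor's formula give

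$$\tfrac12\lambda|\Delta|^2\le(L-\widehat L)(\widehat\beta_n)-(L-\widehat L)(\beta_n)\le|S||\Delta|+\tfrac12\omega|\Delta|^2 .$$

By Lemma A.1, $\omega/\lambda=O_p(t_n)$. Hence

$$|\Delta|=O_p\big(\xi/(\lambda\sqrt n)\big).\tag{B.2}$$

Let $\bar\omega$ be the maximum of $|\nabla^2\widehat L(\beta)-R|$ on the segment from $\beta_n$ to $\widehat\beta_n$. Then

$$\bar\omega\le\omega+C\xi^3|\Delta|=O_p(t_n\lambda^2/\xi^2).\tag{B.3}$$

With probability tending to one, $\widehat R\succeq\frac12\lambda\,\mathrm{Id}$ by (B.3), and $\widehat\beta_n$ is interior by (B.2) and Assumption 2(iii). Work on this event from now on.

**Step 2: The numerator.** The first-order condition reads $0=S+\bar R\Delta$, where $\bar R$ is the average of $\nabla^2\widehat L$ over the segment. Therefore

$$G'\Delta=w'R\Delta=-w'S-w'(\bar R-R)\Delta .$$

Since $-w'S=n^{-1}\sum_i\eta_i$, a Taylor expansion of $\gamma$ and (B.1)–(B.3) yield

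$$\Big|\sqrt n\,[\gamma(\widehat\beta_n)-\gamma(\beta_n)]-\frac1{\sqrt n}\sum_i\eta_i\Big|
\le\sqrt n\,\big(\bar\omega|w||\Delta|+C\xi^2|\Delta|^2\big)=O_p(t_n).\tag{B.4}$$

**Step 3: The denominator.** Put $\widehat w=\widehat R^{-1}\widehat G$ and $\widehat\eta_i=-\widehat w'\nabla\ell_i(\widehat\beta_n)$, so that $\widehat V_n=n^{-1}\sum_i\widehat\eta_i^2$. The identity $\widehat w-w=\widehat R^{-1}[(\widehat G-G)-(\widehat R-R)w]$ gives

$$|\widehat w-w|\le\frac2\lambda\big(C\xi^2|\Delta|+\bar\omega|w|\big)=O_p(t_n/\xi).$$

By (A.1),

$$|\widehat\eta_i-\eta_i|\le CU_i\big(\xi|\widehat w-w|+\xi^2|w||\Delta|\big).$$

The factor in parentheses is $O_p(t_n)$ and does not depend on $i$. Since $n^{-1}\sum_iU_i^2=O_p(1)$, the triangle inequality in $\mathbb R^n$ gives

$$\widehat V_n^{1/2}=\Big(\frac1n\sum_i\eta_i^2\Big)^{1/2}+O_p(t_n).\tag{B.5}$$

**Step 4: The limit.** For each $n$, the $\eta_i$ are i.i.d. with mean zero. Assumptions 1 and 3 give $V_n\ge c\|v_n\|^2$, which is bounded away from zero for large $n$. Put $Y_i=\eta_i/\sqrt{nV_n}$ and fix $\zeta>0$.

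We have $|\eta_i|\le CU_i\xi^2/\lambda$, and $\xi^2/\lambda=o(n^{1/6})$ by Assumption 2(ii). For large $n$, the event $|Y_i|>\zeta$ therefore implies $U_i>n^{1/3}$. Thus

$$\sum_i\mathbb E\big[Y_i^2\,1\{|Y_i|>\zeta\}\big]\le\frac C{\|v_n\|^2}\,\mathbb E\big[v_n(Z_1)^2U_1^2\,1\{U_1>n^{1/3}\}\big].$$

Under 3(a), the right side is $O(n^{-\delta/3})$. Under 3(b), with limit $v$, it is at most

$$C\|v_n-v\|^2+C\,\mathbb E\big[v(Z_1)^2U_1^2\,1\{U_1>n^{1/3}\}\big],$$

which tends to zero by dominated convergence. Lindeberg's condition holds in both cases, so $\sum_iY_i\xrightarrow{d}N(0,1)$.

The same condition gives $\sum_iY_i^2\xrightarrow{p}1$. Indeed, the terms with $|Y_i|>\zeta$ have total mean $o(1)$. The remaining terms have total mean $1-o(1)$ and total variance at most $\zeta^2$, and $\zeta$ is arbitrary.

Together with (B.4) and (B.5), this proves (4.1) and $\widehat V_n/V_n\xrightarrow{p}1$. Finally, the statistics in (1.1) and (4.1) differ by $b_n(1+o_p(1))$. Along a subsequence with $b_n\to b\in[-\infty,\infty]$, the former converges to $N(b,1)$ if $b$ is finite and diverges otherwise. Hence (1.1) holds exactly when $b_n\to0$. □

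### B.2 Regular Portfolios

*Proof of Proposition 2.* Let $\Pi_n$ be the orthogonal projection onto $T_n$. The condition $\nabla L(\beta_n)=0$ says that $P_{\beta_n}-P_0$ is orthogonal to $T_n$. Hence

$$|I(P_{\beta_n})-I(P_0)|=|\langle v^*-\Pi_nv^*,\,P_{\beta_n}-P_0\rangle|\le a_n^*a_n=o(n^{-1/2}).\tag{B.6}$$

To verify Assumption 3, put $A=\mathbb E[WDD']$ and $J=\mathbb E[Wv^*D]$. By (3.3) and (4.2),

$$|R-A|=\big|\mathbb E[W(P_{\beta_n}-P_0)\nabla^2P_{\beta_n}]\big|\le C\sqrt K\,a_n=o(\lambda_n).$$

So $(1-o(1))R\preceq A\preceq(1+o(1))R$, and therefore $|A^{1/2}R^{-1}A^{1/2}-\mathrm{Id}|\to0$. Since $\Pi_nv^*=D'A^{-1}J$ and $|A^{-1/2}J|=\|\Pi_nv^*\|\le\|v^*\|$,

$$\|D'R^{-1}J-\Pi_nv^*\|=\big|(A^{1/2}R^{-1}A^{1/2}-\mathrm{Id})A^{-1/2}J\big|\to0 .$$

Now $G=g'(I(P_{\beta_n}))J$ and $a_n^*\to0$, so $v_n\to g'(I(P_0))v^*\ne0$. Assumption 3 holds in the form (b), and $V_n$ is bounded away from zero. Because $g'$ is bounded, (B.6) gives $b_n\to0$, and Proposition 1 applies. □

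### B.3 Curvature

*Proof of Proposition 3(i).* Let $k=K_\tau$. The function

$$\varphi_0(y)\varphi_0(x)\,\tau^k\big/\sqrt{(2k-1)!!}$$

equals $h_u(y,x)$ for some $u\in\mathbb R^K$. The $2k$-th normal moment is $(2k-1)!!$, so $|u|=1$ by Parseval's identity. On $\mathcal Z$ we have $\|h_u(\cdot,x)\|_{L^2}^2\le\bar\tau^{2k}/k!$. The first bound in (3.3) then gives

$$u'\nabla^2L(\beta)u=\mathbb E\big[W\{(\partial_uP_\beta)^2+(P_\beta-P_0)\,\partial_u^2P_\beta\}\big]\le C\bar\tau^{2k}/k!.\qquad\square$$

*Proof of Proposition 3(ii).* Fix a sieve that contains $\beta_0$, padded with zeros. Write $h_\beta=p_\beta\,\varphi_0(y)\varphi_0(\tau)$ with $p_\beta$ a polynomial, and put $p=p_{\beta_0}$ and $\chi=\varepsilon(\tau)/\phi(\tau)>0$. As a function of $y$, the density $f_\beta(y|\tau)$ is proportional to $(p_\beta^2+\chi)\phi(y)$. For all but finitely many $\tau$, the polynomial $p$ is nonconstant in $y$. For almost every $\tau$ in the rectangle, two derivatives of the price in $\kappa$ recover the density on an interval of $y$.

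Suppose $\|P_\beta-P_0\|=0$. For almost every such $\tau$, there is then a $t>0$ with $p_\beta^2+\chi=t(p^2+\chi)$ identically in $y$. Equivalently,

$$(p_\beta-\sqrt t\,p)(p_\beta+\sqrt t\,p)=(t-1)\chi .$$

If $t\ne1$, both factors are constant in $y$, and so is $p$, a contradiction. Thus $p_\beta^2=p^2$ as polynomials in $(y,\tau)$, and $\beta=\pm\beta_0$. So $\beta_0$ is the only minimizer of $L$ on $\Theta_n$.

Next suppose $\|u'D\|=0$. The same reasoning, applied to $\partial_uf_{\beta_0}$, gives $2pp_u=t(p^2+\chi)$ for some real $t=t(\tau)$. The nonconstant polynomial $p$ then divides the constant $t\chi$. Hence $t=0$ and $u=0$, so $R=\mathbb E[WDD']$ is positive definite.

By these two facts and compactness, Assumption 2(i) holds with a constant $\lambda(K)>0$ that depends only on the sieve. Assumption 2(ii) then holds if $K_n\to\infty$ slowly enough. Assumption 2(iii) follows with the fixed radius $\min\{|\beta_0|,B-|\beta_0|\}$.

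Finally, fix a coordinate $l$ with $G_l\ne0$. By Cauchy–Schwarz, $\|v_n\|^2=G'R^{-1}G\ge G_l^2/R_{ll}$, which does not depend on $n$. This verifies Assumption 3. Since $b_n=0$, Proposition 1 gives (1.1). □
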